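\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{remark}[thm]{Remark}

\newcommand{\chG}{\hat{\mathcal{G}}}
\newcommand{\inh}{\hat{\Gamma}_{in}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ER}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\greedy}{\textsc{FullGreedy}}

\begin{document}

\title{On the Time Needed to Speed Up Hierarchical Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
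Hierarchical Aggregation (HAG) accelerates Graph Neural Networks by sharing partial sums between neighborhoods. Suppose that a graph admits an enormous speedup of this kind. How much of it can an efficient algorithm find?

Under a planted clique hypothesis for sparse random graphs, we show that the answer is a constant, and we determine its order: the best speedup that can be guaranteed in time $O(n^t)$ is $\Theta(t)$. The standard greedy algorithm attains this. No algorithm does better by more than a constant factor, even on graphs where a single layer of intermediate nodes gives a speedup of $n^{\Omega(1/t)}$. We also prove a lower bound from a worst-case assumption. Unless 3SAT has an algorithm with running time $2^{s^{1-\Omega(1)}}$ on formulas of size $s$, no polynomial-time algorithm finds a speedup of $(\log n)^{\beta}$ whenever a speedup of $2^{(\log n)^{1-\beta}}$ exists, for any fixed $\beta\in(0,1)$.
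\end{abstract}

\section{Introduction}

This paper is about the limits of \emph{Hierarchical Aggregation} (HAG), the method of Jia et al.~\cite{HAG} for avoiding repeated work in \emph{Graph Neural Networks} (GNNs). Every vertex in a GNN aggregates values from its neighbors. A HAG computes some partial aggregates once and shares them.

Porter and Wootters~\cite{PW} analyzed the greedy algorithm \greedy, which builds intermediate nodes of in-degree $d$ by searching over all $n^d$ candidates. They proved an approximation guarantee for a variant of the number of operations saved, and they proposed faster heuristics. The purpose of a HAG, however, is its \emph{speedup}, the old cost divided by the new one. Approximating the savings says little about this: half of the optimal savings may be a speedup of $2$ when a speedup of $1000$ is available. We ask what speedup can be guaranteed on highly redundant graphs, and whether any algorithm can do substantially better than greedy search.

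We prove three results.
\begin{enumerate}
\item On every graph whose optimal speedup is large enough, single-layer \greedy\ with in-degree $d$ achieves a speedup arbitrarily close to $d$ (Theorem~\ref{thm:greedy}). Thus each additional unit of speedup can be bought with one more factor of $n$ in the running time. This is a short argument from classical tools.

\item Our main result is that this price is necessary. Theorem~\ref{thm:main} turns any algorithm that guarantees speedup $\sigma$ into an algorithm for detecting planted cliques at edge density $n^{-O(1/\sigma)}$. If exhaustive search is essentially optimal for that problem, then the best speedup that can be guaranteed in time $O(n^t)$ is $\Theta(t)$. Under a weaker hypothesis, every polynomial-time algorithm is held to a constant speedup on some graphs whose optimal speedup is polynomial in $n$.

\item We give a second reduction, from worst-case 3SAT (Theorem~\ref{thm:worst}). Under the Satisfiability Hypothesis, it shows that polynomial-time algorithms cannot guarantee a speedup of $(\log n)^\beta$ for any $\beta>0$.
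\end{enumerate}
The reductions are unconditional. The lower bounds depend on the assumptions in Section~\ref{sec:hyp}.

Minimizing the cost of a HAG is the NP-hard Ensemble Computation problem~\cite{GJ}, and the closely related problems for AND and XOR circuits are APX-hard~\cite{AM,BMP}. An inapproximability ratio does not answer our question. Even a polynomial ratio leaves room for an algorithm that always finds, say, the logarithm of the optimal speedup. Such a guarantee is natural to hope for, since every dense graph has an efficiently computable speedup of $\Omega(\log n)$~\cite{Lup,FM}.

The closest earlier lower bounds concern finding \emph{one} biclique in a graph that contains a much larger one~\cite{CCK,MRS}. There the hidden biclique holds a negligible fraction of the edges, so finding it gives no speedup. We need graphs in which \emph{almost all} edges can be partitioned into large bicliques, which leaves almost no edges to hide them behind. Pseudorandom matrices with small circuits are known from cryptographic assumptions~\cite{BN,VZ}, but those circuits rely on cancellation and are not HAGs. Our first reduction overcomes this obstacle by making random cliques hide one another. Our second one uses low-dimensional subspaces, each of which accounts for all the edges entering its vertices.

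Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:greedy} analyzes \greedy. Sections~\ref{sec:main} and~\ref{sec:worst} give the two reductions and can be read independently.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

\subsection{Hierarchical Aggregation}
Let $G=(V,E)$ be a directed graph with $n$ vertices and $m\ge1$ edges. An undirected edge counts as two directed edges.

\begin{definition}[HAG~\cite{HAG,PW}]
A \textbf{HAG} for $G$ is a directed acyclic graph $\chG$ on $L\cup M\cup R$. The \emph{sources} $L$ and the \emph{receivers} $R$ are copies of $V$. Sources have no in-edges, receivers have no out-edges, and each \emph{intermediate node} in $M$ has at least one in-edge. There is exactly one path from $u_L$ to $r_R$ if $(u,r)\in E$, and there is none otherwise. The HAG is \textbf{single-layer} if no edge has both ends in $M$.
\end{definition}

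We write $\inh(w)$ for the in-neighbors of $w$ in $\chG$. We use the cost function of~\cite{HAG,PW}, with one unit for each binary aggregation and one for each update:
\[
\cost(\chG)=\sum_{w\in M}\bigl(|\inh(w)|-1\bigr)+\sum_{r\in R}|\inh(r)|.
\]
The HAG with no intermediate nodes has cost $m$.

Any HAG can be put in \emph{binary form}, by replacing each aggregation of $j$ values with $j-1$ two-input gates. Each non-isolated receiver then reads a single gate or source. The cost is the number of gates plus the number of non-isolated receivers.

\subsection{The Speedup Problem}
\begin{definition}
The \textbf{speedup} of $\chG$ is $m/\cost(\chG)$, and $\opt(G)$ is the largest speedup of a HAG for $G$.

A \textbf{HAG algorithm} is a possibly randomized algorithm that always returns a HAG for its input. It \textbf{guarantees speedup $\sigma$} if there is a constant $s_0$ such that, whenever $\opt(G)\ge s_0$, its output has speedup at least $\sigma$ with probability at least $2/3$. We let $\sigma^*(t)$ be the supremum of the speedups guaranteed by algorithms with running time $O(n^t)$.
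\end{definition}

We place no budget on $|M|$. Our lower bounds therefore apply to algorithms that use any number of nodes and layers, with any in-degrees.

\subsection{Hardness Assumptions}\label{sec:hyp}
Let $\ER(N,q)$ be the Erd\H{o}s--R\'enyi distribution, and let $\ER(N,q,Q)$ be obtained from it by adding a clique on a uniformly random set of $Q$ vertices. For rational constants $\alpha>0$ and $\gamma\in(0,1/2)$, the problem $\PC(\alpha,\gamma)$ is to distinguish
\[
\ER(N,N^{-\alpha})\qquad\text{from}\qquad \ER(N,N^{-\alpha},\lceil N^\gamma\rceil)
\]
by a randomized algorithm whose error probability tends to $0$. Searching for a clique of size $\lfloor 2/\alpha\rfloor+2$ solves it in time $N^{O(1/\alpha)}$.

\begin{hyp}[Sparse planted clique]\label{hyp:pc}
There is a $\gamma\in(0,1/2)$ for which the following holds.
\begin{itemize}
\item \emph{Weak form:} for every $t$, and all sufficiently small $\alpha$, $\PC(\alpha,\gamma)$ cannot be solved in time $O(N^t)$.
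\item \emph{Strong form:} for some $c>0$, and all sufficiently small $\alpha$, $\PC(\alpha,\gamma)$ cannot be solved in time $O(N^{c/\alpha})$.
\end{itemize}
\end{hyp}

The strong form is the sparse analogue of the hypothesis of Manurangsi, Rubinstein and Schramm~\cite{MRS}: both assert that density $q$ requires time $N^{\Omega(\log N/\log(1/q))}$. Lower bounds of this shape are known in restricted models~\cite{FGR,dRPR}. We do not know how to derive either form from hardness at density $1/2$.

Our worst-case assumption is the randomized Satisfiability Hypothesis, also called Almost-ETH. In view of~\cite{SH}, we avoid the stronger Exponential Time Hypothesis and its gap version.

\begin{hyp}[Satisfiability Hypothesis]\label{hyp:sh}
For every $\delta>0$, no randomized algorithm decides 3SAT on formulas with $s$ clauses in time $2^{O(s^{1-\delta})}$.
\end{hyp}

\section{The Speedup of \greedy}\label{sec:greedy}

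Single-layer \greedy~\cite{HAG,PW} starts from the HAG with no intermediate nodes. The \emph{multiplicity} of a set of $d$ sources is the number of receivers that currently have a direct edge from all of them. In each step the algorithm picks a set of largest multiplicity and reroutes these edges through a new node. We run it until no multiplicity exceeds $1$. For fixed $d$, this takes time $O(n^{d+3})$.

\begin{thm}\label{thm:greedy}
For every $d\ge2$, single-layer \greedy\ returns a HAG of cost at most
\[
m\left(\frac1d+12\left(\frac{d}{\opt(G)}\right)^{1/(d+3)}\right).
\]
In particular, $\sigma^*(d+3)\ge d$.
\end{thm}

We first cut an arbitrary HAG into bicliques. A \emph{tile} is a set $P\times Z\subseteq E$, where $P$ is a set of sources and $Z$ is a set of receivers. The last sentence of the next lemma is, up to a constant, the classical bound of Nechiporuk, Mehlhorn and Pippenger (see~\cite{FGJ}), and the proof adapts their cutting argument.

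\begin{lemma}\label{lem:tiles}
Let $\chG$ be a HAG for $G$, and let $a\ge2$ be an integer. Then $E$ can be partitioned into at most $\cost(\chG)$ tiles $P\times Z$, each of which is either \emph{wide} ($a\le|P|<2a$) or \emph{narrow} ($|P|<a$ and $|Z|=1$). Consequently, if no tile of $G$ has $a$ sources and $b$ receivers, then $\opt(G)\le 2ab$.
\end{lemma}
\begin{proof}
Put $\chG$ in binary form. We give each node a \emph{pending set} of fewer than $a$ sources, in topological order. A source $u$ has pending set $\{u\}$. At a gate, let $P$ be the union of the pending sets of its inputs. If $|P|<a$, then $P$ is the gate's pending set. Otherwise the gate has an empty pending set and emits the wide tile $P\times Z$, where $Z$ is the set of receivers that it reaches. Finally, each non-isolated receiver $r$ emits $P\times\{r\}$, where $P$ is the pending set of the node it reads.

An edge $(u,r)$ lies in the tile of a node exactly when that node is the first emitting node on a path from $u$ to $r$. This path is unique, so the tiles partition $E$. Under the last assumption of the lemma, each tile has at most $2ab$ edges, so $m\le 2ab\cdot\cost(\chG)$.
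\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $\xi=(d/\opt(G))^{1/(d+3)}$. No step increases the cost, so we may assume $\xi<1$. Put $a=\lceil d/\xi\rceil$ and $b=\lceil1/\xi\rceil$. It suffices to bound the cost at the first time when all multiplicities are below $b$. Each earlier step replaced $dj$ edges, for some $j\ge b$, at a cost of $d-1+j\le dj(\xi+1/d)$. So we only need to show that the set $E'$ of remaining direct edges has size at most $11\xi m$.

Apply Lemma~\ref{lem:tiles} to an optimal HAG, and consider a wide tile $P\times Z$. We count as in the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}. A receiver with at least $d+2a\xi$ edges of $E'$ in this tile is adjacent in $E'$ to at least a $\xi^d$ fraction of the $d$-subsets of $P$. Each subset has multiplicity below $b$, so there are at most $b\xi^{-d}$ such receivers. The number of edges of $E'$ in the tile is therefore at most
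\[
(d+2a\xi)|Z|+2ab\xi^{-d}\le 3\xi|P||Z|+8d\xi^{-d-2}.
\]
The right side also bounds the size of a narrow tile. Summing over the at most $m/\opt(G)$ tiles gives $|E'|\le3\xi m+8\xi m$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:main}

\subsection{No algorithm does much better than \greedy}

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1/2)$ there is a constant $C$ such that the following holds for all $0<\alpha\le\gamma/2$ and $t\ge2$. Suppose that a HAG algorithm runs in time $O(n^t)$. Suppose also that, on every sufficiently large undirected graph that has a single-layer HAG of speedup at least $n^{\alpha/10}$, it achieves speedup at least $C/\alpha$ with probability at least $2/3$. Then $\PC(\alpha,\gamma)$ can be solved in time $O(N^{2t+20})$.
\end{thm}

\begin{cor}\label{cor:main}
Under the weak form of Hypothesis~\ref{hyp:pc}, $\sigma^*(t)$ is finite for every $t$. Under the strong form,
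\[
\sigma^*(t)=\Theta(t)\qquad\text{as }t\to\infty,
\]
and the upper bound holds even for graphs with a single-layer HAG of speedup $n^{\Omega(1/t)}$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha$ sufficiently small in the first case, and with a rational $\alpha=\Theta(1/t)$ satisfying $c/\alpha\ge2t+20$ in the second. The lower bound on $\sigma^*(t)$ is Theorem~\ref{thm:greedy}.
\end{proof}

To prove Theorem~\ref{thm:main}, we construct two random graphs $G_0$ and $G_1$ out of overlapping cliques, which we call communities. Almost every edge of $G_1$ lies in exactly one large community, so $G_1$ has a cheap HAG. A constant fraction of the edges of $G_0$ are independent, so $G_0$ has too much entropy to have one.

We would like to pass from $G_0$ to $G_1$ one clique at a time. This takes nearly $n^2$ steps, and the planted clique hypothesis does not make a single step undetectable to accuracy $n^{-2}$. Indeed, counts of small subgraphs detect it. We therefore give both graphs communities of several sizes, in proportions that make these effects cancel. What survives the cancellation can be amplified into a planted clique algorithm.

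The vertex-resampling and embedding maps that we use, and amplification by embedding, are from Hirahara and Shimizu~\cite{HS}. Nagda and Raghavendra~\cite{NR} used the eigenvalues of vertex resampling to show that cancelling low-degree statistics can make a single planted clique very hard to detect at density $1/2$. Matching the moments of two Poisson mixtures is a technique from distribution testing~\cite{RRSS}.

\subsection{Proof of Theorem~\ref{thm:main}}

Implicit constants in this section depend only on $\gamma$, and $N$ is sufficiently large in terms of $\alpha$ and $\gamma$. Set
\[
n=N^2,\quad q=N^{-\alpha},\quad Q=\lceil N^\gamma\rceil,\quad b=\lfloor n^{\alpha/8}\rfloor,\quad T=b^2,\quad p=1/T,\quad v=\lceil20/\gamma\rceil.
\]
Then
\begin{equation}\label{eq:params}
q\le p^2,\qquad n^{-\alpha/4}\le p\le n^{-\alpha/5},\qquad vT/Q\le n^{-\gamma/4}.
\end{equation}

We first choose the proportions. For $1\le i\le v$, let $c_i=\prod_{j\ne i}(j-1/T)/(j-i)$, where $j$ ranges over $\{1,\dots,v\}$. By Lagrange interpolation, $P(1)=\sum_ic_iP(iT)$ for every polynomial $P$ of degree less than $v$. In particular $\sum_ic_i=1$. Also $|c_i|\le\binom vi$. The \emph{scales} are $s\in\{0,1,T,2T,\dots,vT\}$, and their weights are
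\[
a_1=-1,\qquad a_{iT}=\frac{c_i}{(iT)^2},\qquad a_0=-\sum_{s\ge1}a_s.
\]
Taking $P(x)=x^{u-2}$, and using the convention $0^0=1$, we obtain
\begin{equation}\label{eq:moments}
\sum_sa_ss^u=0\quad\text{for $u=0$ and for $2\le u\le v+1$},\qquad\text{and}\qquad\sum_s|a_s|\le3.
\end{equation}

\begin{definition}
A \textbf{community of scale $s$} is a random set $X_s\subseteq[n]$, obtained by choosing a uniformly random $Q$-set and keeping each of its vertices independently with probability $s/Q$.

Let $\theta\in[0,1]$. For each scale $s\ge1$, independently draw a Poisson number of independent communities of scale $s$. The mean is $\theta pn^2a_s$ if $a_s>0$, and $(1-\theta)pn^2|a_s|$ otherwise. Let $U_\theta$ be the union of the cliques $\binom X2$ over these communities $X$. Finally, let
\[
G_\theta=H\cup U_\theta,\qquad\text{where $H\sim\ER(n,q)$ is independent of $U_\theta$}.
\]
\end{definition}

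We have $\E|X_s|=s$ and $\E\,|X_s|(|X_s|-1)\le s^2$, while $\sum_s|a_s|s^2=O(1)$. So the number of communities containing a given pair of vertices is Poisson with mean $O(p)$.

\begin{lemma}\label{lem:yes}
With probability at least $0.99$, the graph $G_1$ has a single-layer HAG of speedup at least $n^{\alpha/10}$.
\end{lemma}
\begin{proof}
All communities of $G_1$ have scale at least $T$. Summing over them,
\[
\E\sum_X|X|=O(pn^2/T)\qquad\text{and}\qquad\E\sum_X|X|^2=O(pn^2).
\]
Call a pair of vertices \emph{shared} if it lies in at least two communities. Let $z$ count the shared pairs, each once for every community containing it. A Poisson variable $Y$ of mean $\lambda$ satisfies $\E[Y\mathbf 1_{Y\ge2}]\le\lambda^2$, so $\E z=O(p^2n^2)$.

Some $c_i$ is at least $1/v$. The number of communities of scale $iT$ with at least $iT/2$ vertices is then Poisson with mean $\Omega(pn^2/T^2)$, which tends to infinity. Hence, with probability $1-o(1)$,
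\[
m\ge\sum_X\binom{|X|}2-z=\Omega(pn^2).
\]

Split each community $X$ into $\lceil|X|/b\rceil$ blocks of at most $b$ vertices, and create an intermediate node for each block. Connect the node of a block $P$ to a receiver $r\in X\setminus P$ if none of the pairs $\{u,r\}$ with $u\in P$ is shared. An unshared pair lies in at most one community, so no edge is served twice. Serve all remaining edges directly.

The intermediate nodes and their out-edges cost at most $\sum_X(2|X|+|X|^2/b)$. There are at most $b\sum_X|X|$ direct edges inside blocks, at most $2bz$ caused by shared pairs, and at most $2|H|$ others. Since $T=b^2=1/p$ and $q\le p^2$, the expected total cost is $O(pn^2/b)$. By Markov's inequality, the speedup is $\Omega(b)\ge n^{\alpha/10}$ with probability at least $0.99$.
\end{proof}

\begin{lemma}\label{lem:no}
There is a constant $C=C(\gamma)$ such that $\opt(G_0)<C/\alpha$ with probability at least $0.99$.
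\end{lemma}
\begin{proof}
By Markov's inequality, $m=O(pn^2)$ with probability at least $0.995$. It suffices to show that, with probability $1-o(1)$, every HAG for $G_0$ costs more than $x=\lfloor\alpha pn^2/1000\rfloor$.

A HAG in binary form determines its graph. Since $n\le x\le n^2$, the number of graphs with a HAG of cost at most $x$ is at most $(n+x+1)^{2x+n}\le n^{9x}$.

A community of scale $1$ has exactly two vertices with probability $1/(2e)+o(1)$. By Poisson splitting, these two-vertex communities form a graph $H'\sim\ER(n,p')$ with $p/4\le p'\le p$. It is independent of the union $G'$ of $H$ and all the other communities. With probability $1-o(1)$, the graph $G'$ contains at most half of all pairs. Fix such a $G'$.

With probability $1-o(1)$, we have $|H'\setminus G'|\ge pn^2/20$. A fixed graph with at least this many undirected edges outside $G'$ equals $G_0$ with probability at most $p^{pn^2/20}\le n^{-\alpha pn^2/100}\le n^{-10x}$. A union bound over the $n^{9x}$ graphs finishes the proof.
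\end{proof}

Fix this $C$, and suppose that we have an algorithm as in Theorem~\ref{thm:main}. Let $f(G)$ be the probability that it achieves speedup at least $C/\alpha$ on $G$, with $f=0$ on the empty graph. Lemmas~\ref{lem:yes} and~\ref{lem:no} give
\begin{equation}\label{eq:gap}
\E f(G_1)-\E f(G_0)\ge1/2.
\end{equation}
We next turn this into a test for a single clique.

\begin{lemma}\label{lem:test}
There is a test, using $O(n^5)$ runs of the HAG algorithm, that accepts $\ER(n,q,Q)$ with probability at least $n^{-2}/4$ and accepts $\ER(n,q)$ with probability at most $10n^{-6}$.
\end{lemma}
\begin{proof}
If $Y$ is Poisson with mean $\lambda$ and $\phi$ is bounded, then $\frac{d}{d\lambda}\E\phi(Y)=\E[\phi(Y+1)-\phi(Y)]$. The mean number of communities of scale $s\ge1$ has derivative $pn^2a_s$ with respect to $\theta$. Since $X_0=\emptyset$, the definition of $a_0$ gives
\[
\frac{d}{d\theta}\E f(G_\theta)=pn^2\sum_sa_s\,\E f\Bigl(G_\theta\cup\tbinom{X_s}2\Bigr),
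\]
where $X_s$ is independent of $G_\theta$. For a fixed graph $H$, define $F(H)=\E f(H\cup U_\theta)$, with $\theta$ uniform in $[0,1]$. Integrating over $\theta$ and using~\eqref{eq:gap}, we find that
\begin{equation}\label{eq:step}
\sum_sa_s\,\E F\Bigl(H\cup\tbinom{X_s}2\Bigr)\ge\frac1{2pn^2}\ge4n^{-2}\qquad\text{for }H\sim\ER(n,q).
\end{equation}

Let $\Res_s(H)$ be the following random graph. Mark each vertex independently with probability $s/Q$. Pairs of marked vertices keep their status in $H$, and all other pairs are resampled with edge probability $q$. Define
\[
D(H)=\sum_sa_s\,\E F(\Res_s(H)),
\]
where the expectation is over the resampling. Then $|D|\le3$.

Suppose first that $H\sim\ER(n,q,Q)$. Then $\Res_s(H)$ is distributed as the union of $\ER(n,q)$ with an independent clique $\binom{X_s}2$. So~\eqref{eq:step} says that $\E D\ge4n^{-2}$, and therefore
\[
\Pr[D\ge3n^{-2}]\ge n^{-2}/3.
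\]

Now suppose that $H\sim\ER(n,q)$. For a set $A$ of pairs, let $\chi_A(H)=\prod_{e\in A}(\mathbf 1_{e\in H}-q)/\sqrt{q(1-q)}$. These functions form an orthonormal basis, so $F=\sum_A\hat F(A)\chi_A$ with $\sum_A\hat F(A)^2\le1$. Let $u(A)$ be the number of vertices covered by $A$. A resampled pair contributes a factor of mean zero, so the average of $\chi_A(\Res_s(H))$ over the resampling is $(s/Q)^{u(A)}\chi_A(H)$. Thus
\[
\E D^2=\sum_A\hat F(A)^2\Bigl(\sum_sa_s(s/Q)^{u(A)}\Bigr)^2.
\]
We never have $u(A)=1$. By~\eqref{eq:moments}, every term with $u(A)\le v+1$ therefore vanishes. By~\eqref{eq:params}, it follows that $\E D^2\le9(vT/Q)^{2v}\le9n^{-10}$, and hence
\[
\Pr[D\ge n^{-2}]\le9n^{-6}.
\]

One run of the HAG algorithm for each scale gives an unbiased estimate of $D(H)$ in $[-3,3]$. The test averages $n^5$ independent estimates and accepts if the average is at least $2n^{-2}$. By Hoeffding's inequality, the average is within $n^{-2}$ of $D(H)$ except with probability $e^{-\Omega(n)}$.
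\end{proof}

The test rarely accepts, and it might accept only a rare kind of planted graph. Embedding a smaller instance removes this difficulty. Given a graph $I$ on $[N]$, choose a uniformly random injection $\iota:[N]\to[n]$, copy $I$ onto its image, and make every other pair an edge independently with probability $q$. Call the result $H$. This maps $\ER(N,q)$ to $\ER(n,q)$ and $\ER(N,q,Q)$ to $\ER(n,q,Q)$. Let $\rho(I)$ be the probability that the test accepts $H$.

\begin{lemma}\label{lem:amplify}
If $I\sim\ER(N,q,Q)$, then $\rho(I)\ge n^{-2}/8$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
We use Shearer's inequality for relative entropy. If $\nu$ is a product measure, and $J$ is a random set containing each coordinate with probability at most $\lambda$, then
\begin{equation}\label{eq:shearer}
\E_J\,\KL(\nu'_J\,\|\,\nu_J)\le\lambda\,\KL(\nu'\,\|\,\nu)\qquad\text{for every distribution }\nu'.
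\end{equation}
(Expand both sides by the chain rule. By convexity, conditioning on fewer earlier coordinates cannot increase a term.)

Let $W\subseteq[n]$ be the image of the planted clique. Let $P$ be the joint law of $(W,H,\iota,I)$, and let $P'$ be this law conditioned on acceptance. Acceptance has probability $\mu=\E\rho(I)\ge n^{-2}/4$, so the chain rule gives
\[
\E_{W\sim P'}\,\KL(P'_{H|W}\,\|\,P_{H|W})\le\ln(1/\mu).
\]

Under $P$, given $(W,H)$, the injection $\iota$ is uniform among those whose image contains $W$. The same holds under $P'$, because the test sees only $H$. The measure $P_{H|W}$ is a product over the pairs not contained in $W$, and each such pair lies in the image of $\iota$ with probability at most $(N-Q)/(n-Q)\le N/n$. Since $I$ is the relabeled restriction of $H$ to that image, \eqref{eq:shearer} gives
\[
\E_{(W,\iota)\sim P'}\,\KL(P'_{I|W,\iota}\,\|\,P_{I|W,\iota})\le\frac Nn\ln(1/\mu)=o(1).
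\]
For every fixed $W$, the average of $P_{I|W,\iota}$ over $\iota$ is $\ER(N,q,Q)=P_I$. By joint convexity, $\KL(P'_I\,\|\,P_I)=o(1)$, and by Pinsker's inequality the total variation distance is $o(1)$. But $P'_I$ has density $\rho/\mu$ with respect to $P_I$, so this distance is at least $\frac12\Pr[\rho(I)<\mu/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $I$, run the test on $n^3$ independent embeddings, and accept if any run accepts. By Lemma~\ref{lem:test} and a union bound, $\ER(N,q)$ is accepted with probability at most $10n^{-3}$. By Lemma~\ref{lem:amplify}, $\ER(N,q,Q)$ is accepted with probability $1-o(1)$. We use $O(n^8)$ runs of the HAG algorithm, and each input can be sampled with negligible error in time $O(n^3)$. The total time is $O(n^{t+10})=O(N^{2t+20})$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:no} only counts programs. So Theorem~\ref{thm:main} also holds if the algorithm may use subtraction in a sum aggregator, or overlapping sets in a max aggregator. It likewise holds for algorithms that minimize XOR circuits for the adjacency matrix.
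\end{remark}

\section{A Worst-Case Lower Bound}\label{sec:worst}

\subsection{A reduction from 3SAT}
By Dinur's PCP theorem~\cite{Dinur}, there are constants $\varepsilon\in(0,1)$ and $B$, and a polynomial-time reduction from 3SAT with $s$ clauses to the following gap problem. The input is a 3-CNF formula with $\ell=s\,\mathrm{polylog}(s)$ nonempty clauses, in which each variable occurs in at most $B$ clauses. It is either satisfiable or \emph{far from satisfiable}, meaning that every assignment falsifies at least $\varepsilon\ell$ clauses. Implicit constants in this section depend only on $\varepsilon$ and $B$.

\begin{thm}\label{thm:worst}
Given such a formula, with $\ell$ sufficiently large, and an integer $1\le k\le\ell^{1/4}$, a randomized algorithm constructs in time $2^{O(\ell/k)}$ a directed graph $G$ on $n=2^{\Theta(\ell/k)}$ vertices. With probability at least $0.9$:
\begin{itemize}
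\item if the formula is satisfiable, then $G$ has a single-layer HAG of speedup $n^{\Omega(1/k^2)}$;
\item if it is far from satisfiable, then $\opt(G)=O(k^7)$.
\end{itemize}
\end{thm}

\begin{cor}
Assume Hypothesis~\ref{hyp:sh}, and fix $\beta\in(0,1)$. No polynomial-time HAG algorithm achieves speedup $(\log n)^\beta$, with probability at least $2/3$, on all sufficiently large graphs that have a single-layer HAG of speedup at least $2^{(\log n)^{1-\beta}}$.
\end{cor}
\begin{proof}
Take $k=\lceil\ell^{\beta/8}\rceil$. Then $\log n=\Theta(\ell^{1-\beta/8})$, so $k^7=o((\log n)^\beta)$. Such an algorithm would distinguish the two cases of Theorem~\ref{thm:worst} in time $2^{O(\ell^{1-\beta/8})}$.
\end{proof}

In the proof, receivers and sources are vectors over $\F_2$, and adjacency is an orthogonality condition. A set of receivers has many common sources exactly when it lies in a suitable low-dimensional subspace. We arrange that, for a satisfiable formula, a few such subspaces cover \emph{all} the receivers. For a formula that is far from satisfiable, each of them contains very few receivers.

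To obtain a cover, we make every receiver consistent with an encoding of every satisfying assignment. This use of zero knowledge is due to Feige and Kilian~\cite{FK}. Our encoding uses the views of a secret-sharing protocol, in the manner of~\cite{IKOS}. Subsampling partial assignments is a standard device, used for bicliques in~\cite{CCK}.

\subsection{Proof of Theorem~\ref{thm:worst}}

We encode the formula using seven \emph{parties}. Write each variable as $x=\sum_Ax_A$ over $\F_2$, with one \emph{share} $x_A$ for each $2$-subset $A\subseteq[7]$. Party $i$ holds the shares with $i\notin A$.

For a clause $C$, let $P_C$ be the polynomial of degree at most $3$ in the shares that equals $1$ exactly when $C$ is false. Three $2$-subsets cannot cover $[7]$, so each monomial involves only shares held by some one party. Thus we can write $P_C=\sum_iP_{C,i}$, where $P_{C,i}$ uses only shares held by party $i$. Introduce a \emph{mask} $z_{C,\{i,j\}}\in\F_2$ for each pair of parties, and consider the equations
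\begin{equation}\label{eq:party}
\sum_{j\ne i}z_{C,\{i,j\}}=P_{C,i}\qquad(i\in[7]).
\end{equation}
These seven equations sum to $P_C=0$. Conversely, if $P_C=0$, then they can be solved for the masks, since any degree parities with even sum are realized by a subgraph of a complete graph.

Split the clauses into $\lceil\ell/k\rceil$ batches of at most $k$ clauses.

\begin{definition}
A \textbf{cell} is a pair consisting of a batch and a party $i$. There are $K=7\lceil\ell/k\rceil$ cells. The equations of a cell are the equations~\eqref{eq:party} of party $i$ for the clauses in the batch. Its \textbf{coordinates} are the masks in these equations and the shares that $i$ holds of the variables in the batch. There are at most $(6+3\cdot15)k=51k$ coordinates.

A \textbf{view} is a cell together with an assignment to its coordinates that satisfies its equations. Let $\mathcal V$ be the set of views. Two views \textbf{conflict} if they disagree on a common coordinate. For a set $S$ of cells, $Y_S$ is the family of conflict-free sets consisting of one view of each cell in $S$.
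\end{definition}

Let $\varepsilon'=\varepsilon/14$.

\begin{lemma}\label{lem:conflict}
If the formula is far from satisfiable, then every set of at least $K$ views contains at least $\varepsilon'K/2$ disjoint conflicting pairs.
\end{lemma}
\begin{proof}
A conflict-free set of $j$ views involves $j$ distinct cells, and it extends to an assignment of all shares and masks. All seven equations hold for every clause outside the batches of the $K-j$ missing cells. Hence $k(K-j)\ge\varepsilon\ell$, which gives $j\le(1-\varepsilon')K$. Apply this to the views left over by a maximal matching of conflicting pairs.
\end{proof}

If the formula is satisfiable, fix a satisfying assignment. Choose its shares uniformly at random, and then choose the masks uniformly subject to~\eqref{eq:party}. This gives one view of each cell, and we call the resulting set of $K$ views a random \emph{honest set}.

A cell \emph{touches} the variables that occur in its batch. A set of cells is \emph{safe} if each variable is touched by at most two of its members.

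\begin{lemma}\label{lem:zk}
If $S$ is safe, then $|Y_S|=2^{h(S)}$ for an integer $h(S)\le51k|S|$. If the formula is also satisfiable, then the restriction of a random honest set to $S$ is uniform on $Y_S$.
\end{lemma}
\begin{proof}
Call the coordinates and equations of the cells in $S$ \emph{visible}. Each clause has at most two visible equations, and their left sides are linearly independent. So every assignment to the visible shares extends to the same number of elements of $Y_S$, and this number is a power of two.

For each variable $x$, some $2$-set $A$ contains the parties of all cells of $S$ that touch $x$. The share $x_A$ is not visible. Hence, in an honest set, the visible shares are independent and uniform.

Now condition on all the shares. For each clause, every solution of the visible equations in the visible masks extends to a solution of all seven equations. Indeed, what remains is to realize degree parities with even sum in the complete graph on the other parties. A surjective affine map preserves the uniform distribution, so the visible masks are uniform among the solutions of the visible equations.
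\end{proof}

We now choose the receivers' vectors. Set
\[
\eta=\frac{\varepsilon'}{16(7B)^3k},\qquad\lambda=\varepsilon'\eta^2K,\qquad g=\Bigl\lfloor\frac\lambda{20}\Bigr\rfloor,\qquad\Delta=\Bigl\lfloor\frac{\varepsilon'\eta K}{16}\Bigr\rfloor,\qquad D=K+\Delta.
\]
Then $g=\Theta(K/k^2)=\Omega(\ell^{1/4})$, $\Delta=\Theta(K/k)$, and $\Delta\ge4g$. Partition the cells as evenly as possible into $g$ \emph{zones}, each of size $O(k^2)$. Call a set $S$ of cells \emph{good} if it is safe and $|S\cap Z|\le2\eta|Z|$ for every zone $Z$. A good set has $|S|\le2\eta K$ and $h(S)\le51k|S|\le K$.

Suppose that $S$ contains each cell independently with probability $\eta$. Each zone condition holds with probability at least $1/2$, by Markov's inequality. There are at most $3\ell\le kK$ variables, so safety forbids at most $(7B)^3kK$ triples of cells. All these conditions are decreasing events, and Harris's inequality gives
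\[
\Pr[S\text{ is good}]\ge2^{-g}(1-\eta^3)^{(7B)^3kK}\ge2^{-g}e^{-\lambda/8}.
\]
Classify the good sets by the pair $(|S|,h(S))$. Let $\cS$ be a class of largest probability, and let $(w,h)$ be its pair. Then
\begin{equation}\label{eq:class}
|\cS|\,\eta^w(1-\eta)^{K-w}\ge\frac{2^{-g}e^{-\lambda/8}}{(K+1)^2}.
\end{equation}
Let $Y=\bigcup_{S\in\cS}Y_S$, so that $|Y|=2^h|\cS|\le4^K$. We can list $Y$ by exhaustive search in time $2^{O(K)}$. We identify each set of views with its indicator vector in $\F_2^{\mathcal V}$.

\begin{lemma}\label{lem:cover}
\begin{itemize}
\item[(a)] If the formula is satisfiable, then there are $2K\cdot2^h$ sets of $K$ views such that each $y\in Y$ is contained in one of them.
\item[(b)] If it is far from satisfiable, then every subspace $\Lambda\subseteq\F_2^{\mathcal V}$ of dimension at most $D$ satisfies $|\Lambda\cap Y|\le2^{-h-4g}|Y|$.
\end{itemize}
\end{lemma}
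\begin{proof}
By Lemma~\ref{lem:zk}, a random honest set contains each $y\in Y$ with probability $2^{-h}$. After $2K\cdot2^h$ independent draws, the expected number of uncovered $y$ is at most $4^Ke^{-2K}<1$. This proves (a).

For (b), Gaussian elimination gives a set $X$ of at most $D$ views such that $y\mapsto y\cap X$ is injective on $\Lambda$. Every cell has at least two views, so we may enlarge $X$ to size exactly $D$. The image of each $y\in\Lambda\cap Y$ is a conflict-free subset of $X$ of size at most $w$.

Choose a random subset of $X$ by keeping each view with probability $\eta$. Each of these images has probability at least $\eta^w(1-\eta)^{D-w}$. By Lemma~\ref{lem:conflict}, the random subset is conflict-free with probability at most $(1-\eta^2)^{\varepsilon'K/2}\le e^{-\lambda/2}$. Using~\eqref{eq:class} and $(1-\eta)^{-\Delta}\le e^{2\eta\Delta}\le e^{\lambda/8}$, we obtain
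\[
|\Lambda\cap Y|\le\frac{e^{-\lambda/2}}{\eta^w(1-\eta)^{D-w}}\le|\cS|(K+1)^2\,2^ge^{-\lambda/4}\le2^{-4g}|\cS|.
\]
The last step holds because $\lambda/4\ge5g$ and $(K+1)^2\le(e/2)^{5g}$ for large $\ell$.
\end{proof}

It remains to build the graph.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For $y\in\F_2^{\mathcal V}$, let $y^{(j)}$ be the part of $y$ supported on the views of zone $j$. Create $n_L=2^{K+2g}$ vertices labeled by independent uniform vectors $u\in\F_2^{\mathcal V}$, and $n_R=2^{h+3g}$ vertices labeled by independent uniform elements $y\in Y$. We refer to them as sources and receivers. Put an edge from $u$ to $y$ if
\[
\langle u,y^{(j)}\rangle=0\qquad\text{for all }j\in[g].
\]
We have $n=2^{\Theta(K)}$ and $|\mathcal V|\le K2^{51k}=2^{O(K)}$, so the running time is as claimed. (Sampling from $Y$ can be done with negligible error.)

\emph{Satisfiable formulas.} Given $y$, each source is adjacent to it independently with probability at least $2^{-g}$. By Chernoff and union bounds, $m\ge n_Ln_R2^{-g-1}$ with probability $1-o(1)$.

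Assign each receiver to a set $X$ from Lemma~\ref{lem:cover}(a) that contains its label. For each $X$, partition the sources into at most $2^K$ classes by the restriction of their label to $X$, and create one intermediate node for each class. The neighborhood of a receiver assigned to $X$ is a disjoint union of these classes. This gives a single-layer HAG of cost at most
\[
2K2^hn_L+2^Kn_R=n_Ln_R\bigl(2K2^{-3g}+2^{-2g}\bigr)\le2n_Ln_R2^{-2g}.
\]
Its speedup is at least $2^{g-2}=n^{\Omega(1/k^2)}$.

\emph{Formulas far from satisfiable.} A \emph{piece} is a vector that is supported on the views of a single zone $Z$ and has weight at most $2\eta|Z|=O(k)$. For $y\in Y$, every $y^{(j)}$ is a piece. Each zone has $2^{O(k)}$ views, and hence $2^{O(k^2)}$ pieces. Let $\cF$ be the family of subspaces spanned by at most $D$ pieces. Choosing first the number of pieces in each zone and then the pieces, we see that
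\[
|\cF|\le2^{D+g}\,2^{O(k^2D)}=2^{O(k^2K)}.
\]
Put
\[
b=1+\Bigl\lceil\frac{\log_2(100|\cF|)}{g}\Bigr\rceil=O(k^4),\qquad a=1+\Bigl\lceil\frac{\log_2(100|\cF|)}{\Delta-2g}\Bigr\rceil=O(k^3).
\]
By Lemma~\ref{lem:cover}(b), the probability that some member of $\cF$ contains the labels of $b$ receivers is at most $|\cF|(n_R2^{-h-4g})^b=|\cF|2^{-gb}\le0.01$. The probability that some member of $\cF$ of dimension exactly $D$ is orthogonal to the labels of $a$ sources is at most $|\cF|(n_L2^{-D})^a=|\cF|2^{-(\Delta-2g)a}\le0.01$.

Suppose that neither event occurs, and take any $b$ receivers. The span of their pieces $y^{(j)}$ contains their labels, so it is not in $\cF$. Hence $D$ of these pieces are linearly independent. Every common in-neighbor is orthogonal to those pieces, so there are fewer than $a$ common in-neighbors. Lemma~\ref{lem:tiles} now gives $\opt(G)\le2ab=O(k^7)$.
\end{proof}

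\section{Conclusion}

Under the strong form of Hypothesis~\ref{hyp:pc}, guaranteeing a speedup of $\sigma$ takes time $n^{\Theta(\sigma)}$. In this sense single-layer \greedy\ is optimal up to a constant factor. More layers, re-optimization of earlier choices and the use of subtraction cannot improve the order of its guarantee.

Several questions remain. Can the linear bound on $\sigma^*(t)$ be derived from a worst-case assumption, and does $\mathrm{FPT}\ne\mathrm{W}[1]$ already imply that $\sigma^*(t)$ is finite? Our hard graphs have optimal speedup $n^{\Omega(1/t)}$, and it would be interesting to make this exponent independent of $t$. Finally, on graphs of bounded degree \greedy\ can be run with any $d$ in nearly linear time, and our lower bounds do not apply. The best guarantee for such graphs, as a function of $\opt(G)$, is open.

\end{document}
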